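\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\bx}{{\bm x}}
\newcommand{\by}{{\bm y}}
\newcommand{\bz}{{\bm z}}
\newcommand{\bu}{{\bm u}}
\newcommand{\bv}{{\bm v}}
\newcommand{\bw}{{\bm w}}
\newcommand{\bI}{{\bm I}}
\newcommand{\bS}{{\bm S}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}

\title{PolarQuant Revisited: Bounding the Error with a Product of Cosines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
PolarQuant, due to Han, Kacham, Karbasi, Mirrokni and Zandieh, compresses the Key-Value (KV) cache of a language model by rounding the angles in a recursive polar representation of each vector.
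Its main theorem says that $O(\log 1/\varepsilon)$ bits per coordinate give relative mean squared error $\varepsilon$ on a Gaussian vector.
We give a short proof from first principles.
The expected cosine between the vector and its reconstruction is exactly the product, over the levels of the recursion, of the expected cosines of the rounding errors.
Hence the squared errors of the levels at most add up.
For the codebook sizes used in the original proof, the theorem then reduces to the convergence of $\sum_\ell 1/\ell^2$.
One more elementary estimate covers the algorithm as it is stated, with the same bit width $b$ at every level, and gives error below $34\cdot 4^{-b}$ regardless of the dimension.
\end{abstract}

\section{Introduction}

A Transformer that generates text keeps a key and a value vector for every past token, and on long inputs these vectors can dominate its memory use.
Quantization stores each of them with a few bits per coordinate.
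Methods such as KIVI~\cite{kivi} rescale small blocks of numbers before rounding and must store the scales.
Another family of methods, which includes QJL~\cite{qjl} and TurboQuant~\cite{turbo}, first applies a random linear map, so that the numbers to be rounded have a known distribution.
TurboQuant attains relative error $O(4^{-b})$ with $b$ bits by rounding Cartesian coordinates.

PolarQuant~\cite{polar} belongs to the second family but rounds angles.
The angles sit at the nodes of a binary tree, and an error in one of them affects all coordinates below it.
The task of the analysis is to show that the total error does not grow with the depth of the tree.

The proof of Han et al.~\cite[Theorem~1]{polar} has four parts.\footnote{All numbering and comparisons refer to the arXiv paper~\cite{polar}, whose proof is the only one we know. Of the conference version~\cite{polarconf} we have seen only the abstract.}
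It derives the joint density of all the angles, and bounds their variances by an integral estimate and Stirling's formula.
It sets up an error recursion that loses a factor $1+\alpha$ per level.
Finally, it offsets this exponential loss with a codebook that combines an arithmetic and a geometric grid.
That codebook has $\Theta(\ell/\sqrt{\varepsilon})$ points at level $\ell$, whereas the algorithm \cite[Algorithm~1]{polar} is stated with one bit width for all levels.

Our argument draws on two other lines of work.
Polar and spherical quantizers for symmetric sources are classical~\cite{pearlman,swaszek}, and so is expressing their error through the mean cosine of an angle error.
Rounding uniformly after a change of variable, as we do with a square root, is the companding method analyzed by Bennett~\cite{bennett}.
Separately, the same tree of angles appears in quantum state preparation.
Clader et al.~\cite{clader} and Falc\'o et al.~\cite[Theorem~4.1]{falco} bound the effect of rounding there by the largest angle error at each level, which is not the quantity that PolarQuant's codebooks minimize.
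The closest argument to ours is by Ramacciotti et al.~\cite[proof of Theorem~8]{rama}.
They split an inner product over the two subtrees and apply the cosine subtraction formula, obtaining a lower bound with input-dependent amplification factors.
Our identity~\eqref{eq:split} is the same splitting.
What we add is that on a Gaussian input its expectation factors exactly.

\subsection{Contributions}

We prove the main theorem of~\cite{polar} without using any result of the papers above.

{\bf An Exact Error Formula.}
We follow the inner product between the input and its reconstruction through the recursion.
An induction of a few lines gives the error exactly (Lemma~\ref{lem:product}), with no loss from level to level.
For the codebook sizes of the original proof, comparison with a uniform grid then finishes the argument.
The joint density, the variance bound and the two-grid codebook all become unnecessary.

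{\bf One Bit Width for All Levels.}
We also prove the theorem for the algorithm as stated, with an explicit constant.
The only extra ingredients are a grid of squares and the variance of a squared normal variable (Lemma~\ref{lem:codebook}).

\section{Preliminaries}

Vectors and matrices are set in bold, and $\norm{\cdot}$ is the Euclidean norm.
The \emph{direction} of a nonzero vector $\bx$ is $\bx/\norm{\bx}$; the zero vector is assigned the first standard basis vector.
As in~\cite{polar}, the dimension is a power of two, $d=2^L$ with $L\ge1$.
We need two standard facts.

\begin{fact}\label{fact:indep}
If $\bx\sim\Ncal(0,\bI_d)$, then the direction of $\bx$ is uniform on the unit sphere and independent of $\norm{\bx}$.
\end{fact}

Appendix~\ref{app:fact} recalls the proof.

\begin{fact}\label{fact:moments}
If $g\sim\Ncal(0,1)$, then $\E[g^2]=1$ and $\E[g^4]=3$, so $\mathrm{Var}(g^2)=2$.
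\end{fact}

\section{Analysis of PolarQuant}

Section~\ref{sec:polar} writes the quantizer recursively.
Section~\ref{sec:error} computes its error for arbitrary rounding rules.
Section~\ref{sec:main} specializes to PolarQuant's codebooks and states the theorem.

\subsection{Recursive Polar Quantization}\label{sec:polar}

For each level $\ell=1,\dots,L$, fix a rounding map $Q_\ell$, that is, a measurable real function with finitely many values.

\begin{definition}[Angles and Reconstruction]\label{def:polar}
A unit vector $\bu\in\RR^{2^\ell}$ has a \emph{top angle} $\psi$ and a \emph{reconstruction} $\bu'$, defined as follows, with $\psi':=Q_\ell(\psi)$.
For $\ell=1$,
\[
\bu=(\cos\psi,\ \sin\psi),\qquad \bu':=(\cos\psi',\ \sin\psi'),\qquad \psi\in[0,2\pi).
\]
For $\ell\ge2$, let $\bv,\bw$ be the directions of the two halves of $\bu$, and let $\bv',\bw'$ be their reconstructions. Then
\[
\bu=(\cos\psi\cdot\bv,\ \sin\psi\cdot\bw),\qquad
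\bu':=(\cos\psi'\cdot\bv',\ \sin\psi'\cdot\bw'),\qquad \psi\in[0,\pi/2].
\]
A vector $\bx$ with direction $\bu$ has the same top angle as $\bu$, and is reconstructed as $\bx':=\norm{\bx}\cdot\bu'$.
\end{definition}

These are the procedures \textsc{Polar} and \textsc{DeQuant} of \cite[Algorithm~1]{polar} in recursive form.
The encoding consists of $\norm{\bx}$ and $d/2^\ell$ rounded angles at each level $\ell$, which is $d-1$ angles in all.
By induction, $\bu'$ is a unit vector.

The algorithm also multiplies by an orthogonal preconditioner before encoding and by its transpose after decoding.
This changes neither the law of a Gaussian input nor any distance, so we omit it until Section~\ref{sec:kv}.

\subsection{Reconstruction Error of a Gaussian Vector}\label{sec:error}

Each level-$\ell$ angle of $\bx\sim\Ncal(0,\bI_d)$ is the top angle of a standard Gaussian block of length $2^\ell$.
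Let $\psi_\ell$ be such an angle and let $\Delta_\ell:=\psi_\ell-Q_\ell(\psi_\ell)$ be its rounding error.

\begin{lemma}[Product Formula]\label{lem:product}
If $\bu$ is the direction of $\bx\sim\Ncal(0,\bI_d)$, then
\[
\E\norm{\bu-\bu'}^2 \;=\; 2-2\prod_{\ell=1}^{L}\E\cos\Delta_\ell \;\le\; \sum_{\ell=1}^{L}\E\Delta_\ell^2 .
\]
\end{lemma}

\begin{proof}
Put $c_\ell:=\E\cos\Delta_\ell$.
Since $\bu$ and $\bu'$ are unit vectors, the equality says that $\E\ip{\bu}{\bu'}=c_1\cdots c_L$.
We prove this by induction on $L$.
For $L=1$ we have $\ip{\bu}{\bu'}=\cos(\psi-\psi')$.
For $L\ge2$,
\begin{equation}\label{eq:split}
\ip{\bu}{\bu'}=\cos\psi\cos\psi'\,\ip{\bv}{\bv'}+\sin\psi\sin\psi'\,\ip{\bw}{\bw'} .
\end{equation}
The two halves of $\bx$ are independent standard Gaussian vectors.
The angles $\psi,\psi'$ depend only on their norms, and the two inner products on the right depend only on their directions.
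By Fact~\ref{fact:indep}, the angles are independent of these inner products, each of which has mean $c_1\cdots c_{L-1}$ by induction.
Hence
\[
\E\ip{\bu}{\bu'}=c_1\cdots c_{L-1}\cdot\E[\cos\psi\cos\psi'+\sin\psi\sin\psi']=c_1\cdots c_L .
\]
For the inequality, $|c_\ell|\le1$ and $1-\cos s\le s^2/2$ give
\[
1-c_1\cdots c_L=\sum_{\ell=1}^L c_1\cdots c_{\ell-1}(1-c_\ell)\le\sum_{\ell=1}^L(1-c_\ell)\le\frac12\sum_{\ell=1}^L\E\Delta_\ell^2 . \qedhere
\]
\end{proof}

\subsection{Codebooks and Main Theorem}\label{sec:main}

Given a size $K_\ell$, PolarQuant chooses a codebook $C$ of at most $K_\ell$ points that minimizes
\begin{equation}\label{eq:cost}
\E\Big[\min_{\theta\in C}|\psi_\ell-\theta|^2\Big],
\end{equation}
and $Q_\ell$ rounds to the nearest point of $C$, with ties broken by a fixed rule \cite[Section~3.3]{polar}.
A minimizer exists by compactness, and its cost is $\E\Delta_\ell^2$.
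To bound this cost, it is enough to exhibit one good codebook.

The angle $\psi_\ell$ lies in an interval of length at most $2\pi$.
Cutting that interval into $K_\ell$ equal pieces and taking their midpoints shows that
\begin{equation}\label{eq:uniform}
\E\Delta_\ell^2\le \pi^2/K_\ell^2 .
\end{equation}
This is already summable when $K_\ell$ is proportional to $\ell$.
When all levels have the same size, we use a grid that is finer near $\pi/4$.

\begin{lemma}[Error at a Fixed Bit Width]\label{lem:codebook}
If $K_\ell=2^b$ for an integer $b\ge1$, then $\E\Delta_\ell^2\le\pi^2\,4^{-b}\,2^{-(\ell-1)/2}$.
\end{lemma}

\begin{proof}
For $\ell=1$ this is~\eqref{eq:uniform}.
For $\ell\ge2$, write $\psi_\ell=\frac\pi4(1+t)$ with $|t|\le1$, and put $h:=2^{1-b}$.
Take the $2^b-1$ points $\frac\pi4\big(1\pm(jh)^2\big)$ with integer $0\le j<2^{b-1}$.
Some such $j$ satisfies $0\le\sqrt{|t|}-jh\le h$, and then
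\[
0\le|t|-(jh)^2=\big(\sqrt{|t|}-jh\big)\big(\sqrt{|t|}+jh\big)\le 2h\sqrt{|t|}.
\]
Therefore $\E\Delta_\ell^2\le(\pi h/2)^2\,\E|t|=\pi^2\,4^{-b}\,\E|t|$.

Let $m:=2^{\ell-1}$, and let $(\by,\bz)\in\RR^m\times\RR^m$ be the Gaussian block with top angle $\psi_\ell$.
By concavity of the sine on $[0,\pi/2]$,
\[
|t|\le|\sin(\pi t/2)|=|\cos2\psi_\ell|=\frac{\big|\norm{\by}^2-\norm{\bz}^2\big|}{\norm{\by}^2+\norm{\bz}^2}.
\]
Since $t$ depends only on the direction of the block, it is independent of the denominator (Fact~\ref{fact:indep}).
The denominator has mean $2m$, and $\norm{\by}^2-\norm{\bz}^2$ has mean $0$ and variance $4m$ (Fact~\ref{fact:moments}).
Clearing the denominator, taking expectations and applying Cauchy--Schwarz gives $2m\,\E|t|\le\sqrt{4m}$, that is, $\E|t|\le m^{-1/2}$.
\end{proof}

We state the main theorem for both choices of codebook size in~\cite{polar}: choice (a) is that of the algorithm, and choice (b) is that of the original proof.

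\begin{theorem}\label{thm:main}
Let $0<\varepsilon\le1/2$ and $\bx\sim\Ncal(0,\bI_d)$. Run PolarQuant with either
\begin{enumerate}
\item[(a)] $K_\ell=2^b$ at every level, where $b=\lceil\frac12\log_2(34/\varepsilon)\rceil$, or
\item[(b)] $K_\ell=\ell k$ at level $\ell$, where $k=\lceil5/\sqrt\varepsilon\,\rceil$.
\end{enumerate}
Apart from $\norm{\bx}$, the encoding takes at most $\frac12\log_2(1/\varepsilon)+5$ bits per coordinate, and there is a number $\delta\le\varepsilon$ such that
\[
\E\Big[\norm{\bx-\bx'}^2\ \Big|\ \norm{\bx}\Big]=\delta\cdot\norm{\bx}^2 .
\]
\end{theorem}

The proof substitutes Lemma~\ref{lem:codebook} or~\eqref{eq:uniform} into Lemma~\ref{lem:product} and sums the series; see Appendix~\ref{app:main}.
In~\cite{polar} the guarantee is displayed as $\E\norm{\bx-\bx'}^2=\varepsilon\norm{\bx}^2$, with a random right-hand side, and the proof bounds $\E\norm{\bx-\bx'}^2/d$ from above.
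Conditioning on the norm makes the display precise, and averaging over the norm gives $\E\norm{\bx-\bx'}^2\le\varepsilon d$.

Han et al.\ contrast their average-case bound with the worst-case bound of an $\varepsilon$-net.
With the sizes in (b), the midpoint grids themselves give a worst-case bound.
Their rounding errors are at most $\eta_\ell:=\pi/(\ell k)\le\pi/2$, and both coefficients in~\eqref{eq:split} are nonnegative, with sum $\cos(\psi-\psi')$.
Induction gives $\ip{\bu}{\bu'}\ge\prod_\ell\cos\eta_\ell$, so $\norm{\bu-\bu'}^2\le\sum_\ell\eta_\ell^2\le\varepsilon$ for every unit vector $\bu$.

\section{Consequences for KV Cache Quantization}\label{sec:kv}

The implementation in \cite[Section~4.1]{polar} uses a random rotation, and one of its variants fits the codebooks to the observed angles.
We treat each of these in turn. Neither is needed for Theorem~\ref{thm:main}.

{\bf Random Rotation.}
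Let $\bx\ne0$ be any fixed key or value vector, and let $\bS$ be a uniformly random orthogonal matrix.
The direction of $\bS\bx$ is uniform on the sphere, like that of a Gaussian vector.
With the codebooks of Theorem~\ref{thm:main}, the decoded vector $\bS^\top(\bS\bx)'$ therefore has expected squared error exactly $\delta\norm{\bx}^2$.

{\bf Online Codebooks.}
Suppose that $n\ge1$ independent standard Gaussian vectors are quantized together.
Let the level-$\ell$ codebook be a function of the multiset of their level-$\ell$ angles that minimizes the empirical version of~\eqref{eq:cost}.
Then Theorem~\ref{thm:main} still holds for each vector.

Indeed, applying Fact~\ref{fact:indep} recursively shows that all the angles are independent of one another and of the $n$ norms.
Condition on the multiset at every level.
The codebooks are now fixed, the levels remain independent, and each angle is a uniform draw from its multiset.
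The induction in Lemma~\ref{lem:product} needs only that the levels are independent and that angles of one level have the same law.
So the conditional mean of $\norm{\bu-\bu'}^2$ is at most the sum of the minimal empirical costs.
Each of these is at most the empirical cost of a fixed minimizer of~\eqref{eq:cost}, whose expectation is the quantity bounded in Section~\ref{sec:main}.

\section{Conclusion}

The error bound for PolarQuant follows from the cosine subtraction formula, the independence of the norm and direction of a Gaussian vector, and comparison with an explicit grid.
Concentration of the angles is needed only to keep the bit width constant across levels, and there a first-moment estimate suffices.
Since Lemma~\ref{lem:product} is exact for any fixed codebooks, it also reduces the evaluation of any bit allocation to $\log_2d$ one-dimensional integrals.

\begin{thebibliography}{99}

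\bibitem{polar}
I.~Han, P.~Kacham, A.~Karbasi, V.~Mirrokni, and A.~Zandieh.
PolarQuant: Quantizing KV caches with polar transformation.
arXiv:2502.02617, 2025.

\bibitem{polarconf}
I.~Han, P.~Kacham, A.~Karbasi, V.~Mirrokni, and A.~Zandieh.
PolarQuant: Vector quantization with polar transformation.
In \emph{AISTATS}, PMLR 300:5113--5121, 2026.

\bibitem{kivi}
Z.~Liu et al.
KIVI: A tuning-free asymmetric 2bit quantization for KV cache.
In \emph{ICML}, 2024.

\bibitem{qjl}
A.~Zandieh, M.~Daliri, and I.~Han.
QJL: 1-bit quantized JL transform for KV cache quantization with zero overhead.
arXiv:2406.03482, 2024.

\bibitem{turbo}
A.~Zandieh, M.~Daliri, M.~Hadian, and V.~Mirrokni.
TurboQuant: Online vector quantization with near-optimal distortion rate.
arXiv:2504.19874, 2025.

\bibitem{pearlman}
W.~A. Pearlman.
Polar quantization of a complex Gaussian random variable.
\emph{IEEE Transactions on Communications}, 27(6), 1979.

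\bibitem{swaszek}
P.~F. Swaszek and J.~B. Thomas.
Multidimensional spherical coordinates quantization.
\emph{IEEE Transactions on Information Theory}, 29(4), 1983.

\bibitem{bennett}
W.~R. Bennett.
Spectra of quantized signals.
\emph{Bell System Technical Journal}, 27(3), 1948.

\bibitem{clader}
B.~D. Clader, A.~M. Dalzell, N.~Stamatopoulos, G.~Salton, M.~Berta, and W.~J. Zeng.
Quantum resources required to block-encode a matrix of classical data.
arXiv:2206.03505, 2022.

\bibitem{falco}
A.~Falc\'o, D.~Falc\'o-Pomares, and H.~G. Matthies.
A rigorous and self-contained proof of the Grover--Rudolph state preparation algorithm.
arXiv:2601.17930, 2026.

\bibitem{rama}
D.~Ramacciotti, M.~Steinbach, B.~Temesi, A.-I. Lefterovici, and A.~F. Rotundo.
Approximate sparse state preparation with the Grover--Rudolph algorithm.
arXiv:2604.24973, 2026.

\end{thebibliography}

\appendix

\section{Proof of Fact~\ref{fact:indep}}\label{app:fact}

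Write $\bx=r\bu$ with $r=\norm{\bx}$.
In these coordinates the Gaussian measure is proportional to $r^{d-1}e^{-r^2/2}\,\mathrm{d}r\,\mathrm{d}\sigma(\bu)$, where $\sigma$ is the uniform measure on the sphere.
This is a product measure. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We have $\norm{\bx-\bx'}^2=\norm{\bx}^2\norm{\bu-\bu'}^2$, and $\bu'$ is a function of $\bu$.
By Fact~\ref{fact:indep}, the claimed identity holds with $\delta:=\E\norm{\bu-\bu'}^2$.

In case (a), Lemmas~\ref{lem:product} and~\ref{lem:codebook} give
\[
\delta\le\pi^2\,4^{-b}\sum_{\ell\ge1}2^{-(\ell-1)/2}=(2+\sqrt2)\,\pi^2\,4^{-b}<34\cdot4^{-b}\le\varepsilon .
\]
The angles take $(d-1)b$ bits, and $b\le\frac12\log_2(1/\varepsilon)+4$.

In case (b), Lemma~\ref{lem:product} and~\eqref{eq:uniform} give
\[
\delta\le\frac{\pi^2}{k^2}\sum_{\ell\ge1}\frac1{\ell^2}=\frac{\pi^4}{6k^2}\le\varepsilon .
\]
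Each of the $d/2^\ell$ angles at level $\ell$ takes $\lceil\log_2(\ell k)\rceil\le\log_2k+\ell$ bits.
Since $k\le6/\sqrt\varepsilon$, the number of bits per coordinate is at most $\sum_{\ell\ge1}2^{-\ell}(\log_2k+\ell)=\log_2k+2\le\frac12\log_2(1/\varepsilon)+5$. \qed

\end{document}
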